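# A Statistical Analysis of Distribution Testing for Adaptively Generated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two distributions on $k$ symbols can be tested for equality with $O(k^{2/3})$ samples, far fewer than are needed to learn them. Garg, Pabbaraju, Shiragur and Valiant showed that this remains true for averages of independent heterogeneous sources, and raised the question of how much further such robustness extends. This paper answers the question for sources that react to earlier observations. We observe $m$ rounds of $n$ samples, with $N=mn$, and test the time-averaged distributions at $\ell_1$ distance $\varepsilon$. For identity testing, feedback is free: $N=\Theta(\sqrt k/\varepsilon^2)$. For closeness testing, every additional round costs a polynomial factor. For each fixed $m$, the sample complexity is

$$\tilde\Theta\Big((k/\varepsilon^2)^{\frac{m+1}{m+2}}+k^{\frac m{m+1}}/\varepsilon^2\Big),$$

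even if power is required only against sources that do not adapt. Once $m\gtrsim\log k$ and $n\ge2$, the sample complexity against alternatives with a fixed difference of averages is $\Theta(k/(\varepsilon^2\log k))$. Thus the advantage of closeness testing over learning shrinks to exactly one logarithmic factor.

## 1 Introduction

Distribution testing asks whether a hypothesis about a large discrete distribution can be checked without learning the distribution. Its two basic problems are identity testing, which compares an unknown distribution with a known one, and closeness testing, which compares two unknown distributions. For i.i.d. data on $k$ symbols, identity testing takes $\Theta(\sqrt k/\varepsilon^2)$ samples (Paninski, 2008; Valiant and Valiant, 2017). Closeness testing takes $\Theta(k^{2/3}/\varepsilon^{4/3}+\sqrt k/\varepsilon^2)$ samples (Batu et al., 2013; Valiant, 2011; Chan et al., 2014).

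Data collected across users or over time are seldom identically distributed. Garg et al. (2023) therefore studied the *average* of many independent sources. They showed that two samples per source allow identity testing with $O(\sqrt k/\varepsilon^2+\varepsilon^{-4})$ samples, and that three allow closeness testing with $O(k^{2/3}/\varepsilon^{8/3})$. De Palma et al. (2025) removed the $\varepsilon^{-4}$ term. Among their future directions, Garg et al. list chronological data and the robustness of sublinear testing to further departures from the classical model.

These guarantees exclude a common feature of chronological data, namely feedback. Consider a recommender that is updated from its own logs and promises two user groups the same exposure distribution on average over time, in the spirit of amortized fairness (Biega et al., 2018). An auditor should rarely accuse such a system if it keeps its promise. The existing analyses give no such assurance. Firstly, they use independence between sources. Secondly, closeness testers discard or downweight frequent symbols, and an adaptive source can decide which symbols become frequent after seeing what they contribute to the test.

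Hypotheses about running averages of conditional means are well established in sequential analysis (Howard et al., 2021; Choe and Ramdas, 2024), where martingale arguments largely reproduce the i.i.d. guarantees. The same is true of learning a discrete average, which takes $O(k/\varepsilon^2)$ samples under any feedback. One might therefore expect sublinear testing to survive too. We show that identity testing does, but that closeness testing loses almost all of its advantage.

**Contributions.**

- Identity testing keeps its i.i.d. sample complexity under any number of rounds of feedback.
- With at least $C\log k$ rounds and at least two samples per round, closeness testing has sample complexity $\Theta(k/(\varepsilon^2\log k))$.
- For every fixed number of rounds, we find the sample complexity of closeness testing up to powers of $\log k$. At constant accuracy, the exponents of $k$ are $2/3,\,3/4,\,4/5,\dots$

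**Organization.** Sections 2 and 3 give the notation and the model. Section 4 explains the exponents informally. Section 5 states the results, Section 6 proves them, and Section 7 concludes. Supporting proofs are in the appendices.

## 2 Background

### 2.1 Notations and Definitions

Throughout, $k\ge3$, $0<\varepsilon\le1$ and $L=\log k$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$. Constants are absolute, except in Theorem 6 and its proof, where they may depend on $m$. The point mass at $s$ is $e_s$, and we set

$$\nu_h=\tfrac12(e_h+e_{-h})-e_0 .$$

A signed measure $\sigma$ has positive and negative parts $\sigma^\pm$ and total variation norm $\|\sigma\|$. Its image under a Markov kernel $\mathcal K$ is $\sigma\mathcal K$. The squared Hellinger distance is $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

### 2.2 Classical Tools

Our testers build on the separation of frequent and rare symbols (Batu et al., 2013) and on the use of a pilot sample to control frequent symbols (Diakonikolas and Kane, 2016). Our lower bounds use paired perturbations (Paninski, 2008), Poissonization and moment matching (Valiant, 2011; Wu and Yang, 2016), and maximal coupling of Markov chains (Griffeath, 1975).

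## 3 Problem Setup

**Definition 1 (Process).** In round $i\le m$, a process chooses distributions $p_i,q_i$ on $[k]$ as functions of the earlier observations. We then observe $n$ draws from each, conditionally independent given the past. Put

$$N=mn,\qquad \bar p=\frac1m\sum_ip_i,\qquad \bar q=\frac1m\sum_iq_i .$$

The process is *non-adaptive* if its choices ignore the observations. It has *contrast* $v\in\mathbb R^k$ if $\bar p-\bar q=v$ almost surely.

**Definition 2 (Testers).** A *closeness tester* sees all draws together with their rounds. With probability at least $2/3$, it must accept any process with contrast $0$ and reject any process with a contrast satisfying $\|v\|_1\ge\varepsilon$. An *identity tester* is defined in the same way, with every $q_i$ equal to a known $q$.

Non-adaptive processes are exactly the model of Garg et al., and each of them has a contrast. A process with private randomness is a mixture of processes, so it may be used in lower bounds. A tester for $n$ draws per round also works for larger $n$, because ignored draws act as private randomness.

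The null hypothesis allows arbitrary feedback. Under the alternative, the quantity being tested must not itself depend on the sample. Some such restriction is necessary, as the following application of posterior resampling shows.

**Proposition 3.** There is a constant $c>0$ such that the following holds. Let $m\ge2$, let $k$ be large and even, let $\varepsilon\le1/6$, and let $N\le ck/\varepsilon^2$. Then two randomized processes generate the same law of observations, although $\bar p$ is uniform under the first and is $\varepsilon$-far from uniform with probability at least $0.99$ under the second.

## 4 A Proof of Concept

This section is heuristic and is not used in the proofs. Take $\varepsilon$ constant. Split the data in two, and let $\Delta(x),\Delta'(x)$ be the differences between the $p$-counts and $q$-counts of symbol $x$ in the two halves. The statistic $\sum_x\Delta(x)\Delta'(x)$ has mean zero under the null and mean $\gtrsim N^2/k$ under the alternative. Frequent symbols must be discarded to control its variance.

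A symbol seen $\ell$ times contributes about $\pm\ell$. If the cutoff in the next round is $\rho\ell$, a source can erase this contribution by spending $\rho\ell$ draws on that symbol. It can therefore shift the statistic by $N/\rho$. If the cutoff grows by $\rho$ in each round, the final standard deviation is $\sqrt{N\rho^{m-1}}$. Balancing the two errors against $N^2/k$ gives $N=k^{(m+1)/(m+2)}$. The main task is to show that no other statistic does better.

## 5 Main Results and Inference

**Theorem 4 (Identity testing).** If $n\ge2$ and $N\ge C\sqrt k/\varepsilon^2$, an identity tester exists for every $q$ and every $m$.

This matches the i.i.d. lower bound. Closeness testing behaves differently.

**Theorem 5 (Closeness testing with many rounds).** There are positive constants $c,C,\varepsilon_0$ such that the following hold.

(a) If $n\ge2$ and $N\ge Ck/(\varepsilon^2\log k)$, a closeness tester exists for every $m$.

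(b) If $k\ge C$, $\varepsilon\le\varepsilon_0$, $m\ge C\log k$ and $N\le ck/(\varepsilon^2\log k)$, no closeness tester exists.

For a bounded number of rounds, define

$$\Psi_m=(k/\varepsilon^2)^{\frac{m+1}{m+2}}+k^{\frac m{m+1}}/\varepsilon^2 .$$

**Theorem 6 (Round hierarchy).** For every $m\ge1$ there are positive constants $c,C,\varepsilon_0$, depending only on $m$, such that the following hold.

(a) If $N\ge C\Psi_m\log^4k$, a closeness tester exists.

(b) If $k\ge C$, $\varepsilon\le\varepsilon_0$ and $N\le c\Psi_m/\log^7k$, no closeness tester exists. This remains true if rejection is required only for non-adaptive alternatives.

**Comparison with Prior Art.** For small constant $\varepsilon$, the total sample sizes are as follows.

| Sources | Identity | Closeness |
|---|---|---|
| i.i.d. (known) | $\Theta(\sqrt k)$ | $\Theta(k^{2/3})$ |
| Independent, $n=3$ (Garg et al.) | $\Theta(\sqrt k)$ | $\Theta(k^{2/3})$ |
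| Adaptive, $m$ fixed | $\Theta(\sqrt k)$ | $\tilde\Theta(k^{(m+1)/(m+2)})$ |
| Adaptive, $m\ge C\log k$, $n\ge2$ | $\Theta(\sqrt k)$ | $\Theta(k/\log k)$ |

To our knowledge, the only bounds previously available for the last two rows were the i.i.d. lower bounds and the $O(k)$ bound obtained by learning. The order $k/\log k$ also appears in the estimation of $\ell_1$ distance from i.i.d. samples (Valiant and Valiant, 2011), but our null hypothesis is exact equality. Canonne et al. (2023) separate oblivious from adaptive *contamination* in mean testing, whereas here no sample is altered. The adaptivity hierarchy of Canonne and Gur (2018) concerns the tester's queries rather than the source.

**Implications of the Main Results.** Merely protecting the type I error against feedback already forces a nearly linear sample size.

**Corollary 7.** Fix $\eta>0$. Let $m,k$ be sufficiently large and $\varepsilon$ sufficiently small, depending only on $\eta$. Suppose a test accepts every process with contrast $0$ and rejects every non-adaptive process with $\|\bar p-\bar q\|_1\ge\varepsilon$, each with probability at least $2/3$. Then $N\ge k^{1-\eta}/\varepsilon^2$.

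## 6 Proof of the Main Results

We first state the tools for the upper and lower bounds. The lemmas are proved in Appendix B.

### 6.1 Variance Control

A count vector of independent draws has covariance at most the diagonal matrix of its mean, because one draw from $p$ has covariance $\operatorname{diag}(p)-pp^\top$. We apply the next lemma conditionally on the past.

**Lemma 8.** Let $\xi,\xi'$ be independent centered vectors with covariances $\preceq\operatorname{diag}(\lambda)$. For fixed vectors $w,y,y'$,

$$\operatorname{Var}\sum_xw_x(y_x+\xi_x)(y'_x+\xi'_x)\le\sum_xw_x^2\lambda_x\big(y_x^2+y_x'^2+\lambda_x\big).$$

For Theorems 4 and 5(a), divide the data into $T=m\lfloor n/2\rfloor\ge N/3$ steps. Step $t$ consists of draws $X_t,X_t'\sim P_t$ and $Y_t,Y'_t\sim Q_t$, where $(P_t,Q_t)$ is the pair used in its round. Define

$$M_t=\sum_{s\le t}(e_{X_s}-e_{Y_s}-P_s+Q_s),\qquad \Lambda_t=\sum_{s\le t}(P_s+Q_s),$$

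and define $M'_t$ from the primed draws. With $\mu=Tv$, the vectors $\Delta=\mu+M_T$ and $\Delta'=\mu+M_T'$ are observed differences of counts. Coordinatewise, $M$, $M'$ and $MM'$ are martingales. We often omit the argument $x$.

### 6.2 Hiding an Offset

The lower bounds use $K=\lfloor(k-1)/2\rfloor$ disjoint pairs of symbols, treated independently. For one pair, an *action* $(\lambda,\delta)$ with $|\delta|\le\lambda$ produces four independent Poisson counts. Their means are $(\lambda+\delta,\lambda-\delta)$ on the $p$ side and $(\lambda,\lambda)$ on the $q$ side. Their joint law is denoted by $P_{\lambda,\delta}$. The action $(0,0)$ is *idle*.

A *$J$-stage strategy* is defined as follows.

- It first draws an *offset* $D_0$.
- At stage $j$ it chooses an action $(\lambda_j,\delta_j)$ using the past and private randomness. It also announces a number $\beta_j\in\{0,\lambda_j\}$. Unless stated otherwise, $\beta_j=\lambda_j$.
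- Its *debt* is $D_j=D_{j-1}-\delta_j$, and it must finish with $D_J=0$.

The *record* consists of the counts and announcements so far. The *state* consists of the record and the debt.

**Lemma 9 (Embedding).** Let $\mathsf N$ and $\mathsf A$ be $J$-stage strategies with $D_0=0$ and $|D_0|\le d$, respectively. Choose positive integers $s_j$ and budgets $B_j$ such that

$$\sum_js_j\le m,\qquad B_j\le ns_j/2,\qquad Kd+\sum_{j<J}B_j\le ns_J .$$

Suppose that $K$ independent copies, indexed by $g$, satisfy the following conditions.

1. Under each strategy, with probability at least $0.99$, $\sum_g\lambda_j^g\le B_j$ for all $j$.
2. Each $\mathbb E(\lambda_j-\beta_j)$ is the same under the two strategies, and under each of them
$$\sum_j\Big(4\sqrt{K\operatorname{Var}(\lambda_j-\beta_j)/(ns_j)}+2e^{-ns_j/4}\Big)\le0.01 .$$
3. The two laws of the $K$ final records are within total variation distance $0.1$.
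4. Under $\mathsf A$, with probability at least $0.99$, $\sum_g|D_0^g|\ge\varepsilon N$.

Then no closeness tester exists. If the actions of $\mathsf A$ ignore its counts, this holds even when only non-adaptive alternatives must be rejected.

Fix a smooth probability density $\varphi$ supported on $[-1,1]$, and put $\lambda(b)=4(b+b^2)$. A *scrambling stage of width $b$* draws $\delta$ independently with density $\varphi(\delta/b)/b$ and plays $(\lambda(b),\delta)$. Let $\mathcal S_b$ be the resulting kernel on states. Such a stage hides a symmetric offset even from an observer who sees the debt.

**Lemma 10 (Scrambling).** Regard $\nu_h$ as a signed measure on initial debts, possibly after an idle stage, and let $\sigma=\nu_h\mathcal S_{b_1}\cdots\mathcal S_{b_j}$.

(a) $\|\sigma\|\lesssim h^2/b_j^2$.

(b) For each record $H$, the measure $\sigma(H,\cdot)$ on debts has zero mass and zero first moment.

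(c) Suppose $b_j\ge1$ and $h\le b_j/L$. Let $\pi$ be the law of the state when the same stages start from offset $0$, except that the last $\delta$ is uniform on $[-2b_j,2b_j]$. There is a set $\Omega$ of records, not depending on $h$, such that $|\sigma|\le C(hL/b_j)^2\pi$ on $\Omega$ and $|\sigma|(\Omega^c)\le2k^{-2}$.

**Lemma 11 (Interpolation).** Let $G(h)=\frac12(P_{h,h}+P_{h,-h})-P_{h,0}$. For each $d\in(0,1]$ there are finitely many $h_i\in(0,1]$ and real numbers $c_i$ such that

$$\sum_i|c_i|\lesssim d^2L^5,\qquad \Big\|G(d)-\sum_ic_iG(h_i)\Big\|\lesssim k^{-2}.$$

**Lemma 12 (Second-order remainder).** Let $\lambda\ge4$ and $D^2\le\lambda$, and put $E_D=P_{\lambda,D}-P_{\lambda,0}-D\,\partial_\delta P_{\lambda,\delta}|_{\delta=0}$. Then

$$\sum_\omega \frac{E_D(\omega)^2}{P_{\lambda,D}(\omega)}\lesssim \frac{D^4}{\lambda^2}.$$

### 6.3 Proof of Theorem 4

In Section 6.1, replace $e_{Y_t}$ and $e_{Y'_t}$ by the known $q$, and omit $Q_s$ from $\Lambda_t$. Then $\Lambda_T=Tq+\mu$ is deterministic. Let $w=1/(1+kq)$ and $Z=\sum_xw\Delta\Delta'$.

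The mean of $Z$ is $s=\sum_xw\mu^2$. It is zero under the null. Under the alternative, Cauchy–Schwarz gives $s\ge s_0:=\varepsilon^2T^2/(2k)$.

Doob's inequality gives $\mathbb E\max_tM_t^2\le4\Lambda_T$, and likewise for $M'$. Summing Lemma 8 over the steps yields

$$\operatorname{Var}Z\lesssim\sum_xw^2(\mu^2\Lambda_T+\Lambda_T^2)\le s\sqrt V+V,\qquad V:=\sum_xw^2\Lambda_T^2\le 2T^2/k+2s .$$

If $T\ge C\sqrt k/\varepsilon^2$ with $C$ large, this variance is a small multiple of $\max(s,s_0)^2$. By Chebyshev's inequality, the test that rejects when $Z>s_0/2$ succeeds. ∎

### 6.4 Proof of Theorem 5

**Part (a).** Let $S_t(x)$ count the occurrences of $x$ in all draws through step $t$, so that $\sum_xS_T(x)=4T$. Put $\ell_0=2000/\varepsilon^2$ and $A=\lceil\frac12\log_2k\rceil$. For the $A$ cutoffs $\ell=\ell_0,2\ell_0,\dots,2^{A-1}\ell_0$, define

$$Z_\ell=\sum_{x:S_T<\ell}\Delta\Delta',\qquad s_\ell=\sum_{x:S_T<\ell}\mu^2,\qquad Z=\frac1A\sum_\ell Z_\ell .$$

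We show that the selection biases of all the cutoffs together are $O(T)$.

*Stopping.* Fix $\ell$. Let $\tau(x)$ be the first time that $S_t(x)\ge\ell$, or $T$ if there is none. Then $S_\tau\le2(S_T\wedge\ell)$. The compensator of $S$ is $2\Lambda$, and the quadratic variations of $M$ and $M'$ are at most $2(S+\Lambda)$. Fact 1 of Appendix C therefore gives

$$\mathbb E\Lambda_\tau^2+\mathbb E\max_{t\le\tau}(M_t^4+M_t'^4)\lesssim\mathbb E(S_T\wedge\ell)^2. \tag{1}$$

Let $\mu_\ell=\mu\mathbf 1\{\mu^2\le\ell\}$, which is deterministic, and set

$$G_\ell=\sum_x\big[\mu_\ell(M_\tau+M'_\tau)+M_\tau M'_\tau\big],\qquad R_\ell=\sum_x\Big[\ell\,\mathbf 1\{S_T\ge\ell\}+\frac{M_\tau^4+M_\tau'^4}{\ell}\Big].$$

A discarded symbol contributes to $G_\ell$, in absolute value, at most a constant times its contribution to $R_\ell$. A retained symbol has $\tau=T$. For retained symbols with $\mu^2>\ell$, use the inequality $|\mu y|\le\mu^2/2+8y^4/\mu^2$ with $y=M_T+M'_T$. It follows that

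$$Z_\ell\ge s_\ell/2+G_\ell-CR_\ell,\qquad\text{and}\qquad Z_\ell\le G_\ell+CR_\ell\ \text{ if }\mu=0. \tag{2}$$

*Bias.* Over dyadic cutoffs, $\sum_\ell(S\wedge\ell)^2/\ell\le4S$ for every $S\ge0$. Hence (1) gives $\sum_\ell\mathbb ER_\ell\lesssim T$. By Markov's inequality, $\sum_\ell R_\ell\lesssim T$ with probability at least $0.9$.

*Fluctuation.* The variable $G_\ell$ is the final value of a centered martingale. Apply Lemma 8 with the predictable weights $\mathbf 1\{t\le\tau\}$. Using (1) and $\mathbb E\Lambda_\tau\le\mathbb E(S_T\wedge\ell)$, we obtain

$$\mathbb EG_\ell^2\lesssim\sum_x\mathbb E\Big[\Lambda_\tau\big(\mu_\ell^2+1+\max_{t\le\tau}(M_t^2+M_t'^2)\big)\Big]\lesssim\ell\big(\|\mu_\ell\|_2^2+T\big).$$

At most $4T/\ell$ symbols are discarded, so $\|\mu_\ell\|_2^2\le s_\ell+4T$ always. With probability at least $0.9$, all cutoffs therefore satisfy

$$|G_\ell|\le C\sqrt{A\ell(s_\ell+T)}\le\frac{s_\ell+T}{4A}+C^2A^2\ell .$$

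We have $\ell\le\ell_0\sqrt k$ and may assume $T\ge k/(\varepsilon^2A)$. Thus $A^2\ell\lesssim T/A$. Averaging (2) gives an absolute constant $C'$ such that

$$Z\ge s_{\ell_0}/4-C'T/A,\qquad\text{and}\qquad Z\le C'T/A\ \text{ if }\mu=0. \tag{3}$$

*The test.* Let $\mathcal H=\{x:S_T\ge\ell_0\}$. Since $\mathbb E\|M_T\|_2^2\le2T$, with probability at least $0.9$ we have

$$\sum_{x\in\mathcal H}|M_T|\le\sqrt{(4T/\ell_0)\,20T}=\varepsilon T/5 .$$

Reject if $\sum_{\mathcal H}|\Delta|>\varepsilon T/4$ or $Z>C'T/A$.

The three events above hold together with probability at least $0.7$, and on them the null is accepted. Under the alternative, the first condition holds if $\sum_{\mathcal H}|\mu|\ge\varepsilon T/2$. Otherwise $s_{\ell_0}\ge\varepsilon^2T^2/(4k)$, and by (3) the second condition holds once $T>32C'k/(\varepsilon^2A)$.

**Part (b).** By increasing $n$, we may assume that $N$ is at least half the stated bound. Put

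$$d=\varepsilon N/K,\qquad b_j=2^jd,\qquad \sigma_0=\nu_d,\qquad\sigma_j=\sigma_{j-1}\mathcal S_{b_j}.$$

By Lemma 10(a), the common mass $w_j$ of $\sigma_j^+$ and $\sigma_j^-$ is at most $C_14^{-j}$ for all $j\ge0$. Let $J$ be the least integer with $C_14^{-(J-1)}\le1/(10K)$.

*The strategies.* Strategy $\mathsf A$ draws its offset uniformly from $\{-d,d\}$, and $\mathsf N$ uses offset $0$. Each begins *active* and scrambles with width $b_j$ at every stage $j<J$ for which it is still active. We arrange that, after stage $j$, the sub-probability law of active states is $\sigma_j^+$ under $\mathsf A$ and $\sigma_j^-$ under $\mathsf N$.

This holds for $j=0$. For the inductive step, minimality of the Jordan decomposition gives a single nonnegative measure $\gamma_j$ with

$$\sigma_{j-1}^+\mathcal S_{b_j}=\sigma_j^++\gamma_j,\qquad \sigma_{j-1}^-\mathcal S_{b_j}=\sigma_j^-+\gamma_j .$$

After stage $j$, each strategy retires with probability $d\gamma_j/d(\sigma_{j-1}^\pm\mathcal S_{b_j})$, taken with its own sign and evaluated at its current state. A retired strategy idles. At stage $J$, every strategy clears its debt $D$ by playing $(|D|,D)$.

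States retired after stage $j$ have the same law $\gamma_j$ under both strategies, and they are continued in the same way. The final records therefore differ in total variation by at most $w_{J-1}\le1/(10K)$. This gives condition 3 of Lemma 9. Condition 4 holds because $Kd=\varepsilon N$.

*The budgets.* Take $B_j=C_2K4^{-j}\lambda(b_j)$ for $j<J$, and $B_J=C_2Kd$. The number of copies active during stage $j<J$ is binomial with mean at most $4C_1K4^{-j}$. For $C_2\ge8C_1$, Chebyshev's inequality bounds the probability of exceeding $B_j$ by $16C_14^j/(C_2^2K)$. These bounds sum to $O(C_2^{-2})$, since $4^J\lesssim K$. At the last stage,

$$\mathbb E|D|\le d+\sum_{j<J}w_{j-1}b_j\lesssim d,$$

so Markov's inequality applies. Thus condition 1 holds for large $C_2$.

For small $\varepsilon_0$ and $c$,

$$\sum_jB_j\le CK(d+Jd^2)=CN\big(\varepsilon+J\varepsilon^2N/K\big)\le N/16 .$$

The hypothesis on $m$ ensures $m\ge8J$. Set $s_j=\lceil2B_j/n\rceil+\lfloor m/(8J)\rfloor$ for $j<J$, and $s_J=\lceil m/2\rceil$. These choices satisfy the three constraints of Lemma 9. All intensities are announced and $ns_j\ge N/(16J)$, so condition 2 holds for large $k$. ∎

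### 6.5 Proof of Theorem 6

We use an immediate property of $\Psi_m$. The quantity $t\min(t,k)^{1/(m+1)}$ is at least $\theta k/\varepsilon^2$ if $t\ge\theta\Psi_m$ and $\theta\ge1$. It is at most $2\theta k/\varepsilon^2$ if $t\le\theta\Psi_m$ and $\theta\le1/2$.

**Part (a).** Split each round into three groups of $n'=\lfloor n/3\rfloor$ draws per side. Put $T=mn'$ and $\mu=Tv$. The first group gives pooled pilot counts $U_j(x)$, with conditional means $\lambda_j=n'(p_j+q_j)$. The other two groups give centered count differences $\xi_j,\xi'_j$, with partial sums $M_j,M'_j$. Let $H_j=(\mu+M_j)(\mu+M_j')$. The final value $H_m$ is observed.

Take $\kappa=CL$. By Bernstein's inequality, with probability at least $0.9$,

$$\lambda_j\le2U_j+\kappa,\qquad \max(\xi_j^2,\xi_j'^2)\le\kappa(\lambda_j+\kappa)\qquad\text{for all }j,x. \tag{4}$$

Put $\rho=\min(T,k)^{1/(m+1)}$ and $a_0=\kappa T/\rho^{m+1}$. Let $a$ range over $a_0,2a_0,\dots$, up to the first value exceeding $2n'$. There are $A\lesssim L$ such levels. For each level, define

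$$\ell_j=a\rho^{j-1},\qquad I_j=\mathbf 1\{U_i<\ell_i\text{ for all }i\le j\},\qquad Z_a=\sum_xI_mH_m .$$

Let $\gamma=16m^2\kappa$. On the event (4), $I_j=1$ implies $\lambda_j\le3\ell_j$ and $\max(M_j^2,M_j'^2)\le\gamma\ell_j/4$.

For each $x$, let $i=i(x)$ be the first index with $\mu(x)^2\le\gamma\ell_i$. This index is deterministic. If there is none, then $I_mH_m\ge I_m\mu^2/4$ on (4). Otherwise, summation by parts gives

$$I_mH_m=I_iH_{i-1}+\sum_{j\ge i}I_j(H_j-H_{j-1})-\sum_{j>i}(I_{j-1}-I_j)H_{j-1}.$$

We bound the three terms on the event (4).

- The first term is at least $I_m\mu^2/4$. Indeed, $H_0=\mu^2$, and if $i>1$ and $I_i=1$, then $|M_{i-1}|$ and $|M'_{i-1}|$ are at most $|\mu|/2$. This term vanishes if $\mu=0$.
- At most $2n'/\ell_j$ symbols are discarded in round $j$. Each one with $i<j$ has $|H_{j-1}|\lesssim\gamma\ell_{j-1}$. The last terms therefore sum to $O(\gamma T/\rho)$ in absolute value.
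- The middle terms, summed over $x$, form a martingale when each pilot group is revealed before the other two groups. Keep only the summands with $\lambda_j\le3\ell_j$ and $\max(M_{j-1}^2,M_{j-1}'^2)\le\gamma\ell_j$. This restriction is predictable and changes nothing on (4). By Lemma 8, the restricted sum has variance $O(\gamma\ell_mT)$. With probability at least $0.9$, it is $O(\sqrt{A\gamma\ell_mT})$ at all levels.

Put $t_a=C(a/a_0)L^{3/2}T/\rho$. With probability at least $0.8$, every level then satisfies

$$Z_a\ge\tfrac14\sum_xI_m\mu^2-t_a,\qquad\text{and}\qquad Z_a\le t_a\ \text{ if }\mu=0 .$$

Reject if $Z_a>t_a$ at some level.

It remains to check power. Classify each symbol by the first level at which it is retained. Under the alternative, some class carries at least $\varepsilon T/A$ of $\|\mu\|_1$. The class of level $a_0$ has at most $k$ symbols. The class of a higher level $a$ has at most $4T/a\le4ka_0/a$ symbols. By Cauchy–Schwarz, some level therefore has

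$$\sum_xI_m\mu^2\ge\frac a{a_0}\cdot\frac{\varepsilon^2T^2}{4A^2k}.$$

This exceeds $8t_a$ once $T\rho\ge CL^{7/2}k/\varepsilon^2$, which follows from the hypothesis.

**Part (b).** For $m=1$, this follows from the i.i.d. lower bound of order $\Psi_1$ (Chan et al., 2014). Let $m\ge2$, and again assume that $N$ is at least half the stated bound. We use $J=m$ stages with $s_j=1$. For a small constant $c_0$ and a large constant $C_0$, set

$$u=\frac{c_0n}K,\qquad d=\frac{4\varepsilon N}K,\qquad\rho=\big(C_0\min(N,k)\big)^{\frac1{m+1}},\qquad b_j=\max(1,\sqrt u)\,\rho^{\frac{j-1}2}.$$

After fixing $c_0$ and $C_0$, we take $c,\varepsilon_0$ small and $k$ large so that

$$d\le u,\qquad d^2L^7\rho\le u,\qquad\rho\ge L^2. \tag{5}$$

Call the case $u\ge1$ *dense* and the case $u<1$ *sparse*.

*Step 1: signed measures on states.* In the dense case, let $\sigma_1=\nu_d\mathcal S_{b_1}$. In the sparse case, take $c_i,h_i$ from Lemma 11 and let $\sigma_1=\sum_ic_i\nu_{h_i}$, placed on the record of one idle stage. For this first state only, we keep $i$ as a private label. In both cases, put $\sigma_j=\sigma_{j-1}\mathcal S_{b_j}$ for $2\le j<m$.

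We claim that, for each $j<m$, there are a restriction $\tilde\sigma_j$ of $\sigma_j$ to a set of records and a state law $\pi_j$ such that

$$\|\sigma_j-\tilde\sigma_j\|\lesssim k^{-2},\qquad|\tilde\sigma_j|\le w_j\pi_j,\qquad w_j:=Cu/b_{j+1}^2 . \tag{6}$$

Here $\pi_j$ is generated from offset $0$ by actions that ignore the counts.

The claim follows from Lemma 10(c), Lemma 11 and (5), except for $j=1$ in the sparse case. There we generate $\pi_1$ as follows. Choose the label $i$ with probability proportional to $|c_i|$. Choose $D\in\{-h_i,0,h_i\}$ with probabilities $\frac14,\frac12,\frac14$. Then play $(1,-D)$ and announce $0$. With probability $e^{-4}$, all counts vanish and the record equals that of an idle stage. Hence $|\sigma_1|\le2e^4(\sum_i|c_i|)\pi_1$, and we take $\tilde\sigma_1=\sigma_1$.

*Step 2: two continuations.* From a state after stage $j$, the continuation $\mathcal C_j$ idles until stage $m$ and then plays $(m\lambda(b_j),D)$, where $D$ is the debt. This is allowed because $|D|\le3mb_j$. There is one exception: in the sparse case, $\mathcal C_1$ plays $(h_i,D)$ and announces $0$.

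For $j\le m-2$, the continuation $\mathcal C_j'$ scrambles with width $b_{j+1}$ and then follows $\mathcal C_{j+1}$. The continuation $\mathcal C'_{m-1}$ plays $(m\lambda(b_m),D)$. Viewing continuations as kernels from states to final records, we have

$$\sigma_j\mathcal C'_j=\sigma_{j+1}\mathcal C_{j+1}\qquad(j\le m-2). \tag{7}$$

*Step 3: the strategies.* Each strategy first selects a type. It selects type $0$ with probability $1/2$ and type $j\in\{1,\dots,m-1\}$ with probability $w_j$. Otherwise it idles throughout. This is possible because $\sum_jw_j\lesssim1/\rho$.

- *Type 0.* The offset is uniform on $\{-d,d\}$ under $\mathsf A$ and is $0$ under $\mathsf N$. In the dense case, the strategy scrambles with width $b_1$ and follows $\mathcal C_1$. In the sparse case, it idles until stage $m$, plays $(d,D_0)$ and announces $0$.
- *Type $j\ge1$.* The offset is $0$, and the strategy generates a state from $\pi_j$. Strategy $\mathsf A$ then chooses between $\mathcal C_j$ and $\mathcal C_j'$ by a fair coin. Strategy $\mathsf N$ chooses $\mathcal C_j$ with probability $\frac12\big(1+d\tilde\sigma_j/d(w_j\pi_j)\big)$, which lies in $[0,1]$ by (6).

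The actions of $\mathsf A$ ignore its counts.

*Step 4: distance between the records.* Let $Q_{\mathsf A}$ and $Q_{\mathsf N}$ be the laws of one final record. Type $0$ contributes $\frac12\sigma_1\mathcal C_1$ to $Q_{\mathsf A}-Q_{\mathsf N}$. This is exact in the dense case, and holds up to norm $O(k^{-2})$ in the sparse case by Lemma 11. Type $j$ contributes $-\frac12\tilde\sigma_j(\mathcal C_j-\mathcal C_j')$. By (6) and (7), the sum telescopes:

$$Q_{\mathsf A}-Q_{\mathsf N}=\zeta+r,\qquad\zeta=\tfrac12\tilde\sigma_{m-1}\mathcal C'_{m-1},\qquad\|r\|\lesssim k^{-2}.$$

For each record $H$, the measure $\tilde\sigma_{m-1}(H,\cdot)$ has zero mass and zero first moment. This is Lemma 10(b), or is immediate for the sparse $\sigma_1$. In $\zeta$ we may therefore replace the last-stage law $P_{\lambda,D}$ by its remainder $E_D$, where $\lambda=m\lambda(b_m)$.

Moreover, $Q_{\mathsf A}\ge\frac12w_{m-1}\pi_{m-1}\mathcal C'_{m-1}$ and $D^2/\lambda\lesssim1/\rho$. Cauchy–Schwarz over $D$, together with (6) and Lemma 12, gives

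$$\sum\frac{\zeta^2}{Q_{\mathsf A}}\lesssim w_{m-1}\sup_D\sum_\omega\frac{E_D(\omega)^2}{P_{\lambda,D}(\omega)}\lesssim\frac{w_{m-1}}{\rho^2}\lesssim\frac{\min(u,1)}{\rho^{m+1}}\le\frac1{C_0K}.$$

Separating the records with $|r|\le|\zeta|$ from the others shows that

$$\mathsf H^2(Q_{\mathsf A},Q_{\mathsf N})\le4\sum\zeta^2/Q_{\mathsf A}+2\|r\| .$$

By Fact 2, condition 3 of Lemma 9 holds when $C_0$ and $k$ are large.

*Step 5: the remaining conditions.* Type $0$ has $\sum_j\lambda_j\lesssim u$. Type $j$ has total intensity $O(b_{j+1}^2)$ and probability $Cu/b_{j+1}^2$. Thus $K\,\mathbb E\sum_j\lambda_j\lesssim c_0n$. For small $c_0$, the budgets $B_j=n/(2m)$ meet the constraints of Lemma 9, and condition 1 follows from Markov's inequality.

Unannounced intensities occur only in the sparse case and are at most $1$. Their law at each stage is the same under both strategies, because $\sigma_1$ has zero mass on each label. Also $K\operatorname{Var}(\lambda_j-\beta_j)\le K\,\mathbb E\lambda_j\lesssim c_0n$. This gives condition 2 for small $c_0$ and large $k$.

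Finally, with probability at least $0.99$, at least $K/4$ copies have type $0$. This gives condition 4. ∎

## 7 Discussions and Conclusion

Identity and closeness testing respond very differently to feedback. In identity testing, the hypothesis fixes the total mass of every symbol, so the weights can be chosen in advance. In closeness testing, that mass is a nuisance parameter which the source can choose after seeing the noise. Every round of this freedom raises the sample complexity, until only a logarithmic saving over learning remains.

Two gaps remain. The bounds of Theorem 6 differ by a power of $\log k$. Also, the sharp lower bound in Theorem 5 uses an adaptive alternative with a fixed contrast. With many rounds and only non-adaptive alternatives, Corollary 7 determines the limiting exponent of $k$, but not the lower-order factors.

## A Proofs from Sections 3 and 5

### A.1 Proof of Proposition 3

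For $\theta\in\{-1,1\}^{k/2}$, let $p_\theta$ assign masses $(1\pm6\varepsilon\theta_g)/k$ to the $g$-th pair of symbols. Both processes draw $\theta$ uniformly and use $p_\theta$ for the first $\lfloor m/2\rfloor$ rounds. For the next $\lfloor m/2\rfloor$ rounds, the first process uses $p_{-\theta}$. The second uses $p_{-\theta'}$, where $\theta'$ is a fresh draw from the posterior of $\theta$ given the observations so far. Any remaining round is uniform, as is every $q_i$.

The observations have the same law under both processes, and the first average is uniform. The second average is at distance at least $8\varepsilon\,d_H(\theta,\theta')/k$ from uniform, where $d_H$ is the Hamming distance.

By data processing, $I(\theta;\theta')\le36\varepsilon^2N$. Two independent uniform sign vectors satisfy $d_H<k/8$ with probability at most $e^{-k/16}$. Data processing applied to this event gives

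$$\mathbb P\big(d_H(\theta,\theta')<k/8\big)\le\frac{36\varepsilon^2N+\log2}{k/16}\le0.01 .\qquad∎$$

### A.2 Proof of Corollary 7

Fix an integer $r$ with $1/(r+1)<\eta$, and let $m\ge r$. An $r$-round process with $n\lfloor m/r\rfloor$ draws per round can be split into rounds of $n$ draws and padded with rounds in which $p_i=q_i=e_1$. This multiplies its contrast by a factor in $[1/2,1]$ and preserves non-adaptivity. Theorem 6(b), applied at distance $2\varepsilon$, gives $N\ge c_rk^{r/(r+1)}/(\varepsilon^2L^7)$. This proves the claim for large $k$. ∎

## B Proofs from Section 6

### B.1 Proof of Lemma 8

The sums $\sum wy'\xi$, $\sum wy\xi'$ and $\sum w\xi\xi'$ are centered and uncorrelated. The covariance bound handles the first two. Conditioning on $\xi'$ bounds the variance of the third by $\mathbb E\sum w^2\lambda\xi'^2\le\sum w^2\lambda^2$. ∎

### B.2 Proof of Lemma 9

*The process.* Run $K$ copies of the strategy on the $K$ pairs, and reserve one further symbol as a filler. Stage $j$ occupies $s_j$ rounds. In each of them, the probability of a paired symbol is its intensity divided by $2ns_j$, and the filler receives the remaining mass. Unused rounds emit only the filler.

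On each side, draw a private Poisson variable with mean $2ns_j$. Truncate the $ns_j$ observed draws, or extend them privately, to this length. The resulting counts are independent Poisson variables with the required means. Pass them to the copies.

If a proposed stage would exceed its budget, abandon the strategies. Idle until stage $J$, and clear each debt there by playing $(|D|,D)$. This gives valid distributions because

$$\sum_g|D^g|\le Kd+\sum_{j<J}B_j\le ns_J .$$

In every case, the contrast on pair $g$ is $(D_0^g,-D_0^g)/(2N)$, and it is zero elsewhere. Conditionally on the private randomness, we thus have a process with a contrast of norm $\sum_g|D_0^g|/N$. If the actions ignore the counts, this process is non-adaptive.

*Simulation from the records.* Let $a_j$ be the common value of $\mathbb E(\lambda_j-\beta_j)$. On each side, draw a filler count from the Poisson law with mean

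$$\Big(2ns_j-2\sum_g\beta_j^g-2Ka_j\Big)_+ .$$

Arrange all symbols of the stage in uniformly random order and output the first $ns_j$, padding arbitrarily if there are too few. This simulator is the same for both strategies.

When no budget is exceeded, the true filler mean is $2ns_j-2\sum_g\lambda_j^g\ge ns_j$. The strategies use neither the filler counts nor the orderings. By Fact 3, replacing the two filler counts of stage $j$ costs at most $4\sqrt{K\operatorname{Var}(\lambda_j-\beta_j)/(ns_j)}$ in total variation. Each Poisson length falls below $ns_j$ with probability at most $e^{-ns_j/4}$.

By conditions 1 and 2, the simulation error is at most $0.02$ under each strategy. By condition 3, the two laws of observations are within $0.14$. By condition 4, a tester would separate them by at least $1/3-0.01$, a contradiction. ∎

### B.3 Proof of Lemma 10

Scrambling ignores the initial debt. For each record, $\sigma$ is therefore a mixture of translates of $\nu_h$. This proves (b).

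Write $b=b_j$, $\lambda=\lambda(b)$ and $f(\omega,\delta)=b^{-1}\varphi(\delta/b)P_{\lambda,\delta}(\omega)$. Condition on the earlier counts and increments. Let $y$ be the sum of those increments, and write the final debt as $-y-\delta$. In the coordinates $(\omega,\delta)$, the conditional density of $\sigma$ is

$$\tfrac12f(\omega,\delta+h)+\tfrac12f(\omega,\delta-h)-f(\omega,\delta). \tag{8}$$

By Fact 3 and the product rule, $\|\partial_\delta^rP_{\lambda,\delta}\|\lesssim\lambda^{-r/2}\le b^{-r}$ for $r=1,2$ and $|\delta|\le2b$. Hence $\sum_\omega\int|\partial_\delta^2f|\,d\delta\lesssim b^{-2}$. Taylor's formula applied to (8) proves (a).

For (c), note that $\lambda\asymp b^2$. Let $\Omega$ be the event that both $p$-counts of the last stage lie within $CLb$ of $\lambda$. For large $C$, Poisson tail bounds show that its complement has probability at most $k^{-2}$ for every $|\delta|\le2b$. Thus $|\sigma|(\Omega^c)\le2k^{-2}$.

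Let $\omega_1,\omega_2$ be those counts. The score $\psi=\partial_\delta\log P_{\lambda,\delta}(\omega)$ and its derivative are

$$\psi=\frac{\omega_1}{\lambda+\delta}-\frac{\omega_2}{\lambda-\delta},\qquad\psi'=-\frac{\omega_1}{(\lambda+\delta)^2}-\frac{\omega_2}{(\lambda-\delta)^2}. \tag{9}$$

On $\Omega$ and for $|\delta|\le2b$, we have $|\psi|\lesssim L/b$ and $|\psi'|\lesssim L/b^2$. A shift of size at most $h\le b/L$ within this interval therefore changes $P_{\lambda,\delta}(\omega)$ by a bounded factor. Consequently, the absolute value of (8) is at most

$$C(hL/b)^2\cdot\frac{\mathbf 1\{|\delta|\le2b\}}{4b}P_{\lambda,\delta}(\omega).$$

The last factor is the conditional density of $\pi$. Integrating over the earlier increments proves (c). ∎

### B.4 Proof of Lemma 11

The map $G$ extends to an entire $\ell_1$-valued function with $\|G(z)\|\le2e^{8|z|}$. Its constant and linear terms cancel. Hence $F(z)=G(z)/z^2$ is entire and is bounded by an absolute constant on $|z|=9$.

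Interpolate $F$ at the $r=\lceil L\rceil$ Chebyshev nodes $h_i=\sin^2\big((2i-1)\pi/(4r)\big)$, with Lagrange polynomials $l_i$. Hermite's formula gives

$$F(d)-\sum_il_i(d)F(h_i)=\frac1{2\pi\mathrm i}\oint_{|z|=9}\frac{F(z)}{z-d}\prod_i\frac{d-h_i}{z-h_i}\,dz .$$

The right side has norm $O(8^{-r})=O(k^{-2})$. Set $c_i=d^2l_i(d)/h_i^2$. We have $h_i\ge1/(4r^2)$, and Fact 4 gives $\sum_i|l_i(d)|\lesssim r$. Thus $\sum_i|c_i|\lesssim d^2r^5$. ∎

### B.5 Proof of Lemma 12

Write $P_s=P_{\lambda,s}$ for $s$ between $0$ and $D$. Then $\partial_s^2P_s/P_s=\psi^2+\psi'$. By (9) and the moments of the Poisson law, its fourth moment under $P_s$ is $O(\lambda^{-4})$. Fact 3 gives $\mathbb E_s(P_s/P_D)^2\lesssim1$. By Cauchy–Schwarz,

$$\sum_\omega\frac{(\partial_s^2P_s)^2}{P_D}=\mathbb E_s\Big[\Big(\frac{\partial_s^2P_s}{P_s}\Big)^2\frac{P_s}{P_D}\Big]\lesssim\lambda^{-2}.$$

Now apply Minkowski's inequality to $E_D=\int_0^D(D-s)\,\partial_s^2P_s\,ds$. ∎

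## C Auxiliary Results

We use the following standard facts.

**Fact 1** (Burkholder, 1973). A martingale started at zero satisfies $\mathbb E\max_tM_t^4\lesssim\mathbb E\big(\sum_t(M_t-M_{t-1})^2\big)^2$. Nonnegative adapted variables satisfy $\mathbb E\big(\sum_t\mathbb E[z_t\mid\mathcal F_{t-1}]\big)^2\le4\,\mathbb E\big(\sum_tz_t\big)^2$.

**Fact 2.** $\operatorname{TV}(P^{\otimes K},Q^{\otimes K})^2\le K\,\mathsf H^2(P,Q)$.

**Fact 3.** If $\Pi_a$ is the Poisson law with mean $a>0$, then $\operatorname{TV}(\Pi_a,\Pi_b)\le|a-b|/\sqrt a$ for $b\ge0$. Moreover, for $b>0$,

$$\sum\frac{(\partial_a^r\Pi_a)^2}{\Pi_a}=\frac{r!}{a^r},\qquad\sum\frac{\Pi_a^3}{\Pi_b^2}=\exp\frac{(a-b)^2(a+2b)}{b^2}.$$

**Fact 4.** Interpolation at $r$ Chebyshev nodes has Lebesgue constant at most $1+\frac2\pi\log r$.
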